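\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sy}{\mathrm{sym}}
\newcommand{\sk}{\mathrm{skew}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}

\begin{document}

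\title[Limiting integrals over orthogonal groups]{Limiting Integrals of Unbounded Functions over Orthogonal Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alam showed that a function of $k$ coordinates with a finite Gaussian moment of order $p>1$ has means over $S^{n-1}(\sqrt n)$ that tend to its Gaussian mean. We replace the coordinates on the sphere by $k$ arbitrary orthonormal linear functionals of $\sqrt n\,U$, where $U$ is a Haar distributed $n\times n$ orthogonal matrix. For $k\le cn$, their joint law is at most $C^k$ times the standard Gaussian measure, where $c$ and $C$ are absolute constants. For fixed $k$, we deduce the limit theorem for every Gaussian integrable function, uniformly in the choice of functionals. Still for fixed $k$, the best domination constant valid for all choices converges to $2^{(k-1)/2}$ as $n\to\infty$. For $1<p<\infty$ and $k\le c_pn$, the error in the limit theorem is at most $C_pk/n$ times the $L^p$ norm of the function, and this order is optimal.
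\end{abstract}

\maketitle

\section{Introduction}

A few coordinates of a random point on a high-dimensional sphere behave like independent Gaussian variables. This fact is usually named after Poincar\'e, and its history is told in Diaconis--Freedman \cite{DF}. In its classical form it concerns bounded functions. Unbounded functions, such as the speed of a particle in a gas, require in addition some control of the tails. Let $\mu$ be the standard Gaussian measure on $\R^k$, and let $\bar\sigma_n$ be the uniform probability measure on $S^{n-1}(\sqrt n)$.

\begin{theorem}[Alam, \cite{Alam}]\label{thm:alam}
Fix $k\in\mathbb N$ and let $f\in L^p(\R^k,\mu)$ for some $p>1$. Then
\[
\lim_{n\to\infty}\int_{S^{n-1}(\sqrt n)}f(x_1,\dots,x_k)\,d\bar\sigma_n=\int_{\R^k}f\,d\mu .
\]
\end{theorem}

The main step in \cite{Alam} bounds the spherical mean of $|g|$ by $(1+o(1))\|g\|_{L^p(\mu)}$. Peterson and Sengupta \cite{PS} proved a version of Theorem \ref{thm:alam} for affine slices of spheres, also for $p>1$.

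A uniform point on the sphere is one column of a random orthogonal matrix, and we shall allow arbitrary linear measurements of the whole matrix. Let $U$ be Haar distributed on $O(n)$, and write $\ip AB=\Tr(A^TB)$. A \emph{$k$-frame} is a tuple $\bA=(A_1,\dots,A_k)$ of real $n\times n$ matrices with $\ip{A_i}{A_j}=\delta_{ij}$. We study the random vector
\[
X=X_\bA=\sqrt n\,\big(\ip{A_1}U,\dots,\ip{A_k}U\big).
\]
The frame $A_i=e_ie_1^T$ gives the setting of Theorem \ref{thm:alam}. Other frames give any $k$ entries of $\sqrt n\,U$, or the trace of $U$.

Earlier work is of two kinds. For a column or a rectangular block, the density of $X$ is explicit. Diaconis and Freedman \cite{DF} bound the ratio of the spherical density to the Gaussian one, and their estimate already implies that Theorem \ref{thm:alam} holds for $p=1$. Density comparisons for blocks appear in \cite{DEL}, and in \cite{AA} for the unitary group. Blocks with $o(n)$ entries are asymptotically Gaussian in total variation, relative entropy and Fisher information \cite{Jiang,JM,Stewart,CMXY}.

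For a general frame no such formula is available. When $k=1$, D'Aristotile, Diaconis and Newman \cite{DDN} proved asymptotic normality, and Meckes \cite{Meckes} obtained the rate $1/n$ in total variation. Chatterjee and Meckes \cite{CM} proved
\begin{equation}\label{eq:CM}
\Big|\E f(X_\bA)-\int f\,d\mu\Big|\le\frac{\sqrt2\,k}{n-1}\quad\text{for all $1$-Lipschitz }f\colon\R^k\to\R .
\end{equation}
Tropp \cite{Tropp} compared convex functions of $U$ with those of a rescaled Gaussian matrix. These results give no bound on $\E|f(X_\bA)|$ in terms of a Gaussian $L^p$ norm of $f$ with $p<\infty$. Such bounds are the subject of this paper.

\subsection{The main results and the ideas behind them}
Our first result is a domination inequality for all frames.

\begin{theorem}\label{thm:dom}
There are absolute constants $c,C>0$ with the following property. If $1\le k\le cn$ and $\bA$ is a $k$-frame, then the law of $X_\bA$ has a $C^2$ density $h_\bA$ with respect to $\mu$, and $h_\bA\le C^k$. In particular,
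\begin{equation}\label{eq:dom}
\E|g(X_\bA)|\le C^k\|g\|_{L^1(\mu)}\quad\text{for all }g\in L^1(\R^k,\mu).
\end{equation}
\end{theorem}

On the sphere, the constant in \eqref{eq:dom} can be taken to be $1+o(1)$ for fixed $k$. For general frames this is false as soon as $k\ge2$, and we determine the correct constant.

\begin{theorem}\label{thm:sharp}
For every fixed $k\in\mathbb N$, with $\bA$ ranging over all $k$-frames of $n\times n$ matrices,
\[
\lim_{n\to\infty}\ \sup_\bA\ \sup_{x\in\R^k}h_\bA(x)=2^{(k-1)/2}.
\]
\end{theorem}

The exponential dependence on $k$ in Theorem \ref{thm:dom} is therefore necessary. It disappears for $p>1$, as our generalization of Theorem \ref{thm:alam} shows.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}[(i)]
\item For each $p\in(1,\infty)$ there are $c_p,C_p>0$ such that, for $1\le k\le c_pn$, every $k$-frame $\bA$ and every $f\in L^p(\R^k,\mu)$,
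\[
\Big|\E f(X_\bA)-\int f\,d\mu\Big|\le C_p\,\frac kn\,\|f\|_{L^p(\mu)} .
\]
\item For fixed $k$ and every $f\in L^1(\R^k,\mu)$,
\[
\lim_{n\to\infty}\ \sup_\bA\Big|\E f(X_\bA)-\int f\,d\mu\Big|=0 .
\]
\end{enumerate}
\end{theorem}

Part (i) gives the rate of \eqref{eq:CM} for functions that need not be continuous or bounded. It yields convergence, uniformly on the unit ball of $L^p$, whenever $k=o(n)$. The order $k/n$ cannot be improved (Remark \ref{rem:rate}).

To estimate $h_\bA(x)$, we tilt Haar measure by $e^{x\cdot X}$. Then $h_\bA(x)$ is the product of a normalized Laplace transform and a value of the tilted density. This device, and the role of strictly subgaussian Laplace transforms, come from the work of Bobkov, Chistyakov and G\"otze on sums of independent variables \cite{BCG,BG}. Here we bound the first factor using zonal polynomials, and the second by deforming $O(n)$ inside its complexification.

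The constant in Theorem \ref{thm:sharp} has the following origin. The trace of $U$ keeps a Gaussian density up to the level $sn$ for any $s<1/2$. The value $1/2$ is the orthogonal analogue of the Gross--Witten transition \cite{GW}. At level $sn$, each symmetric traceless direction has variance $1-2s^2$, which decreases to $1/2$. So each of $k-1$ such directions can raise the density by a factor close to $\sqrt2$. Most of the proof consists in showing that no other frame or point does better.

\subsection{Organization of the paper}
Section \ref{sec:calc} collects facts about calculus on $O(n)$. Theorem \ref{thm:dom} is proved in Section \ref{sec:dom}, Theorem \ref{thm:sharp} in Section \ref{sec:sharp}, and Theorem \ref{thm:main} in Section \ref{sec:main}. The last two sections are independent of each other.

\section{A short review of calculus on the orthogonal group}\label{sec:calc}

We assume $n\ge8$ throughout. The letters $c,C$ denote positive constants that may change from line to line and depend only on their subscripts. We write $|A|$ for the Hilbert--Schmidt norm, $\|A\|$ for the operator norm, and $\tr=n^{-1}\Tr$. The form $\ip\cdot\cdot$ is extended bilinearly to complex matrices. Put $\ell_A(U)=\ip AU$.

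\subsection{Derivatives}
Let $K_\alpha$ run over the matrices $e_ie_j^T-e_je_i^T$ with $i<j$. For any matrix $M$,
\begin{equation}\label{eq:K}
\sum_\alpha K_\alpha MK_\alpha=M^T-(\Tr M)I,\qquad \sum_\alpha\ip M{K_\alpha}K_\alpha=M-M^T .
\end{equation}
In particular $\sum_\alpha\ip M{K_\alpha}^2=\frac12|M-M^T|^2\le2|M|^2$ for real $M$. Define
\[
D_\alpha F(U)=\frac d{dt}\Big|_{t=0}F(Ue^{tK_\alpha}),\qquad DF=(D_\alpha F)_\alpha,\qquad \cD=\sum_\alpha D_\alpha^2 .
\]
These are the gradient and Laplacian of the bi-invariant metric in which the $K_\alpha$ are orthonormal. With $T_{A,B}=\Tr(A^TUB^TU)$, the identities \eqref{eq:K} give
\begin{gather}
\cD\ell_A=-(n-1)\ell_A,\qquad D\ell_A\cdot D\ell_B=\ip AB-T_{A,B},\qquad |D\ell_A|\le\sqrt2|A|,\label{eq:lin}\\
|DT_{A,B}|\le\sqrt2\big(|A^TUB^T|+|B^TUA^T|\big)\le3|A|\,\|B\| .\label{eq:DT}
\end{gather}

\begin{lemma}\label{lem:tau}
Let $|A|=1$ and $\tau=|D\ell_A|^2\in[0,2]$. Then, for every real matrix $B$,
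\begin{gather*}
\cD\tau=2(n-2)-2(n-1)\tau+2\ell_A^2,\\
|D\tau|^2\le16\tau,\qquad |D\tau\cdot D\ell_B|\le6\|B\|\sqrt\tau .
\end{gather*}
\end{lemma}

\begin{proof}
With $M=A^TU$ we have $\tau=1-\Tr M^2=\frac12|M-M^T|^2$. By \eqref{eq:K},
\[
\cD\Tr M^2=-2(n-1)\Tr M^2+2-2\ell_A^2 ,
\]
which is the first claim. Next, $D_\alpha\tau=2\ip{M^2}{K_\alpha}$. The matrix
\[
N=M^2-(M^T)^2=M(M-M^T)+(M-M^T)M^T
\]
has trace norm at most $2\sqrt{2\tau}$. The other two claims follow, since $|D\tau|^2=2|N|^2$ and $D\tau\cdot D\ell_B=2\ip N{U^TB}$.
\end{proof}

\subsection{Tilted measures}
For a real matrix $B$, let $Z(B)=\E e^{n\ell_B}$, and let $\PP_B$ have density $e^{n\ell_B}/Z(B)$ with respect to Haar measure. Let $\PP_B^\pm$ be $\PP_B$ conditioned on $\det U=\pm1$. Put $\cL_BF=\cD F+nD\ell_B\cdot DF$. Invariance of Haar measure gives
\begin{equation}\label{eq:ibp}
\E_B[D_\alpha F+nFD_\alpha\ell_B]=0,\qquad \E_B[G\,\cL_BF]=-\E_B[DG\cdot DF],
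\end{equation}
and the same identities hold for $\PP_B^\pm$.

Each component of $O(n)$ has Ricci curvature $(n-2)/2\ge3n/8$ in our metric. Consider a probability measure on one component whose log-density has Hessian at most $n/8$. By the Bakry--\'Emery criterion (see \cite[Section 4.4]{AGZ} for both facts), it satisfies
\begin{equation}\label{eq:BE}
\Var F\le\frac4n\E|DF|^2,\qquad \Ent(F^2)\le\frac8n\E|DF|^2 .
\end{equation}
The Hessian of $n\ell_B$ is at most $2n\|B\|$. Hence \eqref{eq:BE} holds for $\PP_B^\pm$ when $\|B\|\le1/16$.

\section{An inequality between Haar and Gaussian measures}\label{sec:dom}

\subsection{The Laplace transform}
Let $J_\kappa$ be the zonal polynomial of a partition $\kappa$, normalized so that for every $N$,
\[
J_\kappa(I_N)=\prod_{(i,j)\in\kappa}(N+2j-i-1).
\]
For a positive semidefinite $n\times n$ matrix $Y$, put $\Omega_\kappa(Y)=J_\kappa(Y)/J_\kappa(I_n)\ge0$ if $\kappa$ has at most $n$ rows. Otherwise $J_\kappa(Y)=0$, and we put $\Omega_\kappa(Y)=0$. We use three known facts.
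\begin{enumerate}[(Z1)]
\item (Pieri rule, \cite[VI.6, VI.10 and VII.2]{Mac}.) We have $(\Tr Y)J_\kappa=\sum_\lambda w(\kappa,\lambda)J_\lambda$. Here $\lambda$ runs over the partitions obtained by adding one box to $\kappa$, and the coefficients $w(\kappa,\lambda)\ge0$ do not depend on the size of $Y$.
\item (James's formula, \cite[Theorem 7.4.1]{Muirhead}.) Define $\pi(\kappa)$ by the identity of symmetric functions $(\Tr Y)^m=\sum_{\kappa\vdash m}\pi(\kappa)J_\kappa$. Then
\[
\E\ell_A^{2m}=(2m-1)!!\sum_{\kappa\vdash m}\pi(\kappa)\Omega_\kappa(A^TA).
\]
\item (McSwiggen--Novak, \cite[Proposition 13 and Section 3.5]{MN}.) If $\lambda,\lambda'$ have the same size and at most $n$ rows, and $\lambda$ majorizes $\lambda'$, then $\Omega_\lambda(Y)\ge\Omega_{\lambda'}(Y)$.
\end{enumerate}

\begin{lemma}\label{lem:mom}
For every real matrix $A$ and every integer $m\ge0$,
\[
\E\ell_A^{2m+2}\le(2m+1)\frac{|A|^2}n\,\E\ell_A^{2m}.
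\]
\end{lemma}

\begin{proof}
Let $Y=A^TA$ and fix $\kappa$ with at most $n$ rows. If $\lambda$ is obtained by adding the box $(i,j)$, put $c_\lambda=2j-i-1$. Evaluating (Z1) at $I_N$ gives $N=\sum_\lambda w(\kappa,\lambda)(N+c_\lambda)$ for all large $N$. So $w(\kappa,\cdot)$ is a probability distribution under which $c_\lambda$ has mean zero (this is Kerov's transition measure \cite{Kerov}).

Adding the box in a higher row increases $c_\lambda$, and it also increases $\lambda$ in the majorization order. By (Z3), $\Omega_\lambda(Y)$ is a nondecreasing function of $c_\lambda$. This includes a possible box in row $n+1$, for which $c_\lambda=-n$ is smallest and $\Omega_\lambda=0$. Chebyshev's association inequality gives $\sum_\lambda w(\kappa,\lambda)c_\lambda\Omega_\lambda(Y)\ge0$. Dividing (Z1) by $J_\kappa(I_n)$, we get
\[
(\Tr Y)\Omega_\kappa(Y)=\sum_\lambda w(\kappa,\lambda)(n+c_\lambda)\Omega_\lambda(Y)\ge n\sum_\lambda w(\kappa,\lambda)\Omega_\lambda(Y).
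\]
Both sides vanish if $\kappa$ has more than $n$ rows. By (Z1) we also have $\pi(\lambda)=\sum_\kappa\pi(\kappa)w(\kappa,\lambda)$, so $\pi\ge0$. Multiply the last display by $\pi(\kappa)$, sum over $\kappa\vdash m$, and apply (Z2).
\end{proof}

We measure how far the Laplace transform falls below the Gaussian one by the \emph{deficit}
\[
\Delta(B)=\frac n2|B|^2-\log Z(B).
\]

\begin{corollary}\label{cor:def}
The function $r\mapsto\Delta(rB)$ is nondecreasing on $[0,\infty)$, and
\[
\Delta(B)\ge\frac n2(\|B\|-1)_+^2\ge0 .
\]
\end{corollary}

\begin{proof}
The odd moments of $\ell_B$ vanish. Applying Lemma \ref{lem:mom} to each term of the power series gives $\frac d{dr}Z(rB)\le nr|B|^2Z(rB)$. This proves the monotonicity, and hence $\Delta\ge0$. Let $M=\E_BU$, so that $\|M\|\le1$. By Jensen's inequality,
\[
\frac n2|M|^2\ge\log Z(M)\ge\log Z(B)+n\ip{M-B}M .
\]
This rearranges to $\Delta(B)\ge\frac n2|B-M|^2$.
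\end{proof}

\subsection{Fourier transforms of tilted measures}

\begin{proposition}\label{prop:four}
There is an absolute constant $\gamma>0$ such that, for all real matrices $A,B$ with $|A|=1$ and all $\lambda\ge0$,
\[
|\E_Be^{in\lambda\ell_A}|\le(1+\lambda^2/b^6)^{-\gamma n},\quad\text{where }b=1+\|B\| .
\]
\end{proposition}

\begin{proof}
Let $\tau=|D\ell_A|^2$. We first show that
\begin{equation}\label{eq:shift}
|\E_Be^{in\lambda\ell_A}|\le e^{5nb\eta^2}\,\E_Be^{-n\lambda\eta\tau/2}\quad\text{for }0\le\eta\le1/50 .
\end{equation}
The gradient field of $\ell_A$ is $V(U)=A-UA^TU$, and its divergence is $-(n-1)\ell_A$. Solve $\frac d{dz}U_z=V(U_z)$ with $U_0=U\in O(n)$ in complex time. Since $\|V\|\le5$ on matrices of operator norm at most $2$, the solution is holomorphic for $|z|<1/5$ and satisfies $\|U_z\|\le2$ there. The identity $U_z^TU_z=I$ holds for real $z$, and hence on the whole disc. For an entire function $F$, Liouville's formula gives
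\begin{equation}\label{eq:cov}
\E F(U)=\E[F(U_z)j_z],\qquad j_z=\exp\Big(-(n-1)\int_0^z\ell_A(U_w)\,dw\Big)
\end{equation}
for real $z$. By analytic continuation, \eqref{eq:cov} holds on the disc.

Write $V_z=V(U_z)$, so that $|V_0|^2=2\tau\le4$. We have $V_z'=-V_zA^TU_z-U_zA^TV_z$, and the trace norm of this matrix is at most $4|V_z|$. Gronwall's inequality gives $|V_z-V_0|\le|V_0|/10$ for $|z|\le1/50$. Also $\frac d{dz}\ell_A(U_z)=\ip A{V_z}=\frac12\ip{V_z}{V_z}$. Hence, for $|z|\le1/50$,
\[
\Big|\frac d{dz}\ell_A(U_z)-\tau\Big|\le\frac\tau2,\qquad \Big|\frac{d^2}{dz^2}\ell_B(U_z)\Big|\le9\|B\| .
\]
The first derivative of $\ell_B(U_z)$ at $0$ is real. It follows that
\[
\frac{\eta\tau}2\le\operatorname{Im}\ell_A(U_{i\eta})\le3\eta,\qquad \operatorname{Re}\ell_B(U_{i\eta})\le\ell_B(U)+5\|B\|\eta^2,
\]
and therefore $|j_{i\eta}|\le e^{3n\eta^2/2}$. Taking $F=e^{n\ell_B+in\lambda\ell_A}$ and $z=i\eta$ in \eqref{eq:cov} proves \eqref{eq:shift}.

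Next we bound $G(\theta)=\E_Be^{-n\theta\tau}$ for $\theta\ge0$. By Lemma \ref{lem:tau},
\[
\cL_B\tau\ge n\big(\tfrac32-2\tau-6\|B\|\sqrt\tau\big)\ge n(1-18b^2\tau).
\]
By \eqref{eq:ibp} and the same lemma, $\E_B[e^{-n\theta\tau}\cL_B\tau]\le16n\theta\,\E_B[\tau e^{-n\theta\tau}]$. Together these give $nG\le-18(b^2+\theta)G'$. Integrating, we find
\[
G(\theta)\le(1+\theta/b^2)^{-n/18}.
\]

Finally put $u=\lambda/b^3$ and $\eta=\delta\min(u,1)/b$, where $\delta=1/1440$. Then
\begin{align*}
\frac1n\log|\E_Be^{in\lambda\ell_A}|&\le5\delta^2\min(u,1)^2-\frac1{18}\log\Big(1+\frac\delta2u\min(u,1)\Big)\\
&\le\Big(10\delta^2-\frac\delta{72}\Big)\log(1+u^2).
\end{align*}
In the second line we used $\min(u,1)^2\le2\log(1+u^2)$, concavity of the logarithm, and $(1+u\min(u,1))^2\ge1+u^2$. So $\gamma=\delta/144$ works.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dom}}
For $x\in\R^k$ put $A_x=\sum_ix_iA_i$ and $B_x=A_x/\sqrt n$, so that $n\ell_{B_x}=x\cdot X$. Let $b=1+\|B_x\|$ and
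\[
\varphi_x(\xi)=\E_{B_x}e^{i\xi\cdot(X-x)}=\E_{B_x}e^{i\sqrt n\ip{A_\xi}{U-B_x}} .
\]
Proposition \ref{prop:four} says that
\begin{equation}\label{eq:phi}
|\varphi_x(\xi)|\le\Big(1+\frac{|\xi|^2}{nb^6}\Big)^{-\gamma n}.
\end{equation}
Let $1\le k\le cn$ with $c$ small, and put $N=\gamma n/2$. Bernoulli's inequality gives $1+|\xi|^2\le C(1+|\xi|^2/n)^N$. Rescaling $\xi$ by $b^3$, we obtain
\[
\int(1+|\xi|^2)|\varphi_x(\xi)|\,d\xi\le Cb^{3k+6}(\pi n)^{k/2}\frac{\Gamma(N-k/2)}{\Gamma(N)}\le C^kb^{9k}.
\]
Thus $X$ has a $C^2$ density under $\PP_{B_x}$. Fourier inversion, followed by removal of the tilt, gives
\begin{equation}\label{eq:inv}
h_\bA(x+y)=e^{|y|^2/2-\Delta(B_x)}\,(2\pi)^{-k/2}\int e^{-i\xi\cdot y}\varphi_x(\xi)\,d\xi\qquad(y\in\R^k).
\end{equation}
By Corollary \ref{cor:def} and $k\le n$, we have $b^{9k}e^{-\Delta(B_x)/2}\le(b^9e^{-(b-2)_+^2/4})^k\le C^k$. Evaluating \eqref{eq:inv} and its first two derivatives at $y=0$ therefore yields
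\begin{equation}\label{eq:hbound}
h_\bA(x)+|\nabla h_\bA(x)|+|\nabla^2h_\bA(x)|\le C^ke^{-\Delta(B_x)/2}\le C^k .
\end{equation}
This proves the theorem.\qed

\section{On the limiting behavior of the best constant}\label{sec:sharp}

By \eqref{eq:hbound}, only points $x$ with bounded deficit matter for Theorem \ref{thm:sharp}. We first identify the matrices with bounded deficit, and then prove a central limit theorem under the corresponding tilts.

\subsection{Which tilts have bounded deficit?}
The second part of the next lemma uses the Schwinger--Dyson equations, a standard tool for matrix integrals at weak tilts (see \cite{CGM}).

\begin{lemma}\label{lem:weak}
Let $\|B\|\le\epsilon\le1/16$.
\begin{enumerate}[(i)]
\item If $|A|=1$, then $n\Var_B^\pm(\ell_A)=1+O(\epsilon+1/n)$.
\item If $B$ is diagonal, then $B-\E_BU=B^3-\tr(B^2)B+O(\epsilon^4+1/n)$ in operator norm.
\end{enumerate}
\end{lemma}

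\begin{proof}
It suffices to work on one component. In this proof $\E$ stands for $\E_B^\pm$, for which \eqref{eq:BE} holds.

(i) From $\E\cL_B\ell_A=0$ and \eqref{eq:lin} we get $|\E\ell_A|\le C|B|\le C\epsilon\sqrt n$. Also $\Var\ell_A\le8/n$. So $\E\cL_B\tau=0$ and Lemma \ref{lem:tau} give $\E\tau=1+O(\epsilon+1/n)$. By \eqref{eq:ibp},
\[
\E\tau=-\Cov(\ell_A,\cL_B\ell_A)=(n-1)\Var\ell_A+n\Cov(\ell_A,T_{A,B}).
\]
The last term is $O(\epsilon)$ by \eqref{eq:DT} and \eqref{eq:BE}.

(ii) Put $W_j=(UB)^{j-1}U$ and $w_j=\E W_j$. Then $D_\alpha W_j=\sum_{l=1}^jW_lK_\alpha(BU)^{j-l}$. Apply the first identity of \eqref{eq:ibp} to $W_jK_\alpha$ and sum over $\alpha$. By \eqref{eq:K}, for $j\le4$,
\[
\sum_{l=1}^j\E\big[\tr\big((BU)^{j-l}\big)W_l\big]=\E\big[(UB)^{j-1}B\big]-w_{j+1}+O(1/n).
\]
The normalized traces have variance $O(n^{-2})$ by \eqref{eq:BE}. Hence, omitting errors $O(1/n)$ from now on, we have $w_1=B-w_2$ and
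\[
w_j=w_{j-1}B^2-\sum_{l=1}^{j-1}\tr(Bw_{j-l})w_l-w_{j+1}\qquad(2\le j\le4).
\]
The trivial bound $\|w_{j+1}\|\le\epsilon^j$ gives, successively, $w_j=O(\epsilon^j)$ for $j=1,2,3,4$. The equation for $j=3$ then gives $w_3=O(\epsilon^4)$. The equation for $j=2$ gives
\[
w_2=w_1B^2-\tr(Bw_1)w_1+O(\epsilon^4).
\]
Substituting $w_1=B+O(\epsilon^2)$ on the right completes the proof.
\end{proof}

In the rest of this section, matrices depend on $n$, and $n\to\infty$ along any subsequence.

\begin{lemma}\label{lem:flat}
If $B$ is diagonal with nonnegative entries and $\Delta(B)$ stays bounded, then $\|B\|\le1+o(1)$ and $\|B-(\tr B)I\|\to0$.
\end{lemma}

\begin{proof}
The first claim follows from Corollary \ref{cor:def}. Let $\lambda_1,\dots,\lambda_n\le2$ be the entries of $B$, and let $\bar\lambda=(\tr B^2)^{1/2}$. Fix $0<r\le1/32$. Starting from $rB$, move the $i$th diagonal entry from $r\lambda_i$ to $r\bar\lambda$. Along this path the operator norm is at most $2r$, and the normalized trace of the square is $r^2\bar\lambda^2+O(1/n)$. The gradient of $\Delta$ at a matrix $B'$ is $n(B'-\E_{B'}U)$, and $\Delta\ge0$ at the end of the path. By Corollary \ref{cor:def} and Lemma \ref{lem:weak}(ii),
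\begin{align*}
\frac{\Delta(B)}n\ge\frac{\Delta(rB)}n&\ge\int_{r\bar\lambda}^{r\lambda_i}u(u^2-r^2\bar\lambda^2)\,du-Cr^5-\frac Cn\\
&=\frac{r^4}4(\lambda_i^2-\bar\lambda^2)^2-Cr^5-\frac Cn .
\end{align*}
Thus $\limsup_n\max_i(\lambda_i^2-\bar\lambda^2)^2\le Cr$. Letting $r\to0$ gives $\max_i|\lambda_i-\bar\lambda|\to0$, and the second claim follows.
\end{proof}

\subsection{Tilts close to a multiple of the identity}
Write $R_\sy$ and $R_\sk$ for the symmetric and skew-symmetric parts of $R$. For $\Lambda\in O(n)$, put $v(\Lambda)=1+\tr\Lambda^2-2(\tr\Lambda)^2$ and
\[
Q_\Lambda(R)=v(\Lambda)\ip{R_\sy}{R_\sy}+(1-\tr\Lambda^2)\ip{R_\sk}{R_\sk}.
\]

\begin{lemma}\label{lem:conj}
Let $\Lambda\in O(n)$ and $W=O^T\Lambda O$, where $O$ is Haar distributed on $SO(n)$. If $R$ is real and traceless with $\|R\|\le1/64$, then
\[
\Big|\log\E e^{n\ip RW}-\frac n2Q_\Lambda(R)\Big|\le Cn|R|^2\Big(\|R\|+\frac1n\Big).
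\]
\end{lemma}

\begin{proof}
We differentiate in the variable $O$. Then $D_\alpha W=WK_\alpha-K_\alpha W$, and \eqref{eq:K} gives
\[
\cD W=-2(n-1)W-2W^T+2(\Tr W)I .
\]
Let $F=\ip RW$ and $\tilde F=\ip{\tilde R}W$, where $\tilde R=\frac12R_\sy+\frac n{2n-4}R_\sk$. Then $\cD\tilde F=-nF$. Put $G=D\tilde F\cdot DF$, and let $\E_r$ denote expectation after tilting by $e^{rnF}$. Integration by parts gives $\E_rF=r\E_rG$ and $\E_0G=n\E F^2$. In particular,
\[
\log\E e^{nF}=n\int_0^1r\,\E_rG\,dr .
\]

By \eqref{eq:K}, $G$ is a signed sum of boundedly many traces of products. Each product contains one factor $R$, one factor $\tilde R$ and two factors $W$, possibly transposed. Hence $|DG|\le C\|R\|\,|R|$, while $|DF|\le C|R|$. For $0\le r\le1$, the Hessian of $rnF$ is at most $8n\|R\|\le n/8$. So \eqref{eq:BE} gives
\[
\Big|\frac d{dr}\E_rG\Big|=n|\Cov_r(G,F)|\le C\|R\|\,|R|^2 .
\]

It remains to compute $\E_0G$. The symmetric traceless matrices and the skew-symmetric matrices form inequivalent absolutely irreducible representations of $SO(n)$, of dimensions $(n-1)(n+2)/2$ and $n(n-1)/2$. The components of $\Lambda$ in them have squared norms $nv(\Lambda)/2$ and $n(1-\tr\Lambda^2)/2$. Schur orthogonality gives $n\E F^2=Q_\Lambda(R)+O(|R|^2/n)$.
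\end{proof}

We also need the Laplace transform of the trace. Put
\[
\Psi_n(t)=e^{-t^2/2}\,\E e^{t\Tr U}=e^{-\Delta(tI/n)} .
\]
Let $L_m$ be the length of the longest increasing subsequence of a uniform fixed-point-free involution of $2m$ points. Rains \cite{Rains} showed that $\E(\Tr U)^{2m}=(2m-1)!!\,\PP(L_m\le n)$. So $\Psi_n(t)=\PP(L_M\le n)$, where $M$ is Poisson with mean $t^2/2$. Baik and Rains \cite[(1.11) and Theorem 3.1]{BR} proved that $(L_m-2\sqrt{2m})/(2m)^{1/6}$ converges in law, and that the limit has the continuous Tracy--Widom distribution function $F_4$. Since $\sqrt{2M}-t$ is tight, $\Psi_n(n/2-yn^{1/3})\to F_4(2^{4/3}y)$ for each $y\in\R$. As $\Psi_n$ is monotone on $[0,\infty)$, the convergence is uniform:
\begin{equation}\label{eq:TW}
\sup_{t\ge0}\big|\Psi_n(t)-F_4\big((2/n)^{1/3}(n-2t)\big)\big|\to0 .
\end{equation}

\begin{proposition}\label{prop:clt}
Let $B=s_nI+R$, where $s_n\to s>0$ and $R$ is diagonal and traceless with $\|R\|\to0$. Suppose that $\Delta(B)$ stays bounded. Then $s\le1/2$. Moreover, if $A=aI/\sqrt n+H$ is real, $\Tr H=0$ and $|A|$ stays bounded, then
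\begin{multline*}
\E_Be^{i\sqrt n\ip A{U-B}}\\
=\exp\Big(-2is^2\sqrt n\ip HR-\frac{a^2+(1-2s^2)|H_\sy|^2+|H_\sk|^2}2\Big)+o(1).
\end{multline*}
\end{proposition}

\begin{proof}
\emph{Step 1: $\tr U\to s$ and $\tr U^2\to0$ in $\PP_B$-probability.} Since $\Delta\ge0$,
\[
\E_Be^{\pm(\Tr U-\Tr B)}=e^{\mp\Tr B}\frac{Z(B\pm I/n)}{Z(B)}\le e^{1/2+\Delta(B)} .
\]
This gives the first limit. Next let
\[
G=\cL_B\ell_I=-(n-1)\Tr U+n\Tr B-n\Tr(BU^2).
\]
By \eqref{eq:lin}, \eqref{eq:DT} and \eqref{eq:ibp}, $\E_BG^2=-\E_B[DG\cdot D\ell_I]=O(n^2)$. Thus $G/n^2\to0$ in probability, and so $\tr(BU^2)\to0$. The second limit follows because $\|B-sI\|\to0$ and $s>0$.

\emph{Step 2: $\Delta(s_nI)$ and $\sqrt n|R|$ stay bounded.} Let $\Phi(\Lambda)=\E e^{n\ip R{O^T\Lambda O}}$, with $O$ as in Lemma \ref{lem:conj}. Averaging over conjugations gives $Z(s_nI)=Z(B)\,\E_B[1/\Phi(U)]$. By Jensen's inequality, Lemma \ref{lem:conj} and Step 1,
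\[
\log Z(B)-\log Z(s_nI)\le\E_B\log\Phi(U)=\frac n2|R|^2\big(1-2s^2+o(1)\big).
\]
Since $|B|^2=|s_nI|^2+|R|^2$, this says that
\[
\Delta(B)\ge\Delta(s_nI)+n|R|^2\big(s^2-o(1)\big),
\]
which proves the claim.

\emph{Step 3: the trace under $\PP_{s_nI}$.} Put $t=ns_n$. By Step 2, $\Psi_n(t)$ is bounded away from zero. So \eqref{eq:TW} forces $s\le1/2$. It also gives, for each real $u$,
\[
\E_{s_nI}e^{u(\Tr U-t)}=e^{u^2/2}\frac{\Psi_n(t+u)}{\Psi_n(t)}\to e^{u^2/2}.
\]
Thus $\Tr U-t$ is asymptotically standard normal under $\PP_{s_nI}$.

\emph{Step 4: conclusion.} Put $H_0=\sqrt nR$. Then
\begin{equation}\label{eq:ratio}
\E_Be^{i\sqrt n\ip A{U-B}}=e^{-i\ip H{H_0}}\,\frac{\E_{s_nI}\big[e^{ia(\Tr U-t)}e^{\sqrt n\ip{H_0+iH}U}\big]}{\E_{s_nI}e^{\sqrt n\ip{H_0}U}} .
\end{equation}
For any sequence $\Lambda=\Lambda_n\in O(n)$, consider the entire functions
\[
z\mapsto\E e^{\sqrt n\ip{H_0+zH}{O^T\Lambda O}}-e^{Q_\Lambda(H_0+zH)/2}.
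\]
Both $|H_0|$ and $|H|$ stay bounded. By Lemma \ref{lem:conj}, these functions are locally uniformly bounded and tend to zero on $\R$. By Vitali's theorem they tend to zero at $z=i$.

The measure $\PP_{s_nI}$ and the trace are invariant under conjugation. So, up to errors $o(1)$, we may replace $e^{\sqrt n\ip{H_0+zH}U}$ in \eqref{eq:ratio} by $e^{Q_U(H_0+zH)/2}$, for $z=i$ and $z=0$. Step 1 applies to $s_nI$ by Step 2. It allows us to replace $Q_U$ by the deterministic form
\[
Q(M)=(1-2s^2)\ip{M_\sy}{M_\sy}+\ip{M_\sk}{M_\sk}.
\]
Finally, $Q(H_0+iH)-Q(H_0)=2i(1-2s^2)\ip H{H_0}-Q(H)$, and Step 3 gives $\E_{s_nI}e^{ia(\Tr U-t)}=e^{-a^2/2}+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
The right side of \eqref{eq:phi} decreases in $n$ for fixed $b$. So when $k$ is fixed and $\|B_x\|\le2$, the functions $\varphi_x$ have a common integrable majorant for large $n$. This justifies the limits under the integral sign below.

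\emph{Lower bound.} Take $A_1=I/\sqrt n$, and take $A_2,\dots,A_k$ symmetric and traceless. Fix $0<s<1/2$ and let $x=(sn,0,\dots,0)$, so that $B_x=sI$. By \eqref{eq:TW}, $\Delta(B_x)\to0$. Write $\xi=(\xi_1,\xi')$. Proposition \ref{prop:clt} with $R=0$ gives
\[
\varphi_x(\xi)\to e^{-\xi_1^2/2-(1-2s^2)|\xi'|^2/2}.
\]
By \eqref{eq:inv}, $h_\bA(x)\to(1-2s^2)^{-(k-1)/2}$. Now let $s\uparrow1/2$.

\emph{Upper bound.} Suppose that $h_\bA(x)\to L>0$ along a subsequence, where $\bA$ and $x$ depend on $n$. We must show that $L\le2^{(k-1)/2}$. Rotate the frame within its span so that $x=|x|e_1$. Multiplying all the $A_i$ on the left and right by the same two orthogonal matrices does not change the law of $X$. We may therefore also assume that $B=B_x$ is diagonal with nonnegative entries.

By \eqref{eq:hbound}, $\Delta(B)$ stays bounded. By Lemma \ref{lem:flat}, along a further subsequence, $B=s_nI+R$ with $\Tr R=0$, $\|R\|\to0$ and $s_n\to s\in[0,1]$. Since $\Delta\ge0$, equation \eqref{eq:inv} gives
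\begin{equation}\label{eq:L}
L\le(2\pi)^{-k/2}\int\limsup_n|\varphi_x(\xi)|\,d\xi .
\end{equation}

Suppose first that $s=0$, so that $\|B\|\to0$. For $|A|=1$, the function $u\mapsto\log\E_B^\pm e^{u\sqrt n\ell_A}$ has second derivative $n\Var^\pm_{B+uA/\sqrt n}(\ell_A)$. By Lemma \ref{lem:weak}(i), this tends to $1$ locally uniformly in $u$. So $\sqrt n(\ell_A-\E_B^\pm\ell_A)$ is asymptotically standard normal under $\PP_B^\pm$. Hence $\limsup|\varphi_x(\xi)|\le e^{-|\xi|^2/2}$, and $L\le1$.

Suppose now that $s>0$. Then $A_1=B/|B|$ satisfies $|A_1-I/\sqrt n|\to0$. Writing $A_\xi=aI/\sqrt n+H$ with $\Tr H=0$, we get $a\to\xi_1$ and $|H|\to|\xi'|$. Proposition \ref{prop:clt} gives $1-2s^2\ge1/2$, and therefore
\[
\limsup_n|\varphi_x(\xi)|\le e^{-\xi_1^2/2-|\xi'|^2/4}.
\]
By \eqref{eq:L}, $L\le2^{(k-1)/2}$.\qed

\section{Generalizing Alam's theorem}\label{sec:main}

We now show that $h=h_\bA$ has $L^q(\mu)$ norm bounded independently of $k$ when $q<\infty$ and $k\le c_qn$. The role of \eqref{eq:hbound} is to make events of probability $e^{-cn}$ negligible.

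\subsection{Integration by parts along a frame}
It is convenient to rescale the derivatives. Put $d_\alpha=D_\alpha/\sqrt{n-1}$ and $dF=(d_\alpha F)_\alpha$, and put $d_v=\sum_\alpha v_\alpha d_\alpha$ for a vector $v$. By \eqref{eq:BE}, Haar measure on each component satisfies $\Ent(F^2)\le8\E|dF|^2$. We use three standard consequences (see \cite{AS}). On each component, for $r\ge2$ and Lipschitz $F$ with $|dF|\le l$,
\begin{gather}
\PP(|F-\E F|>t)\le2e^{-t^2/(8l^2)},\qquad \E|F-\E F|^r\le C_r\E|dF|^r,\label{eq:conc}\\
\log\E e^{\lambda F^2}\le2\lambda\,\E F^2\quad\text{if }0\le16\lambda l^2\le1 .\label{eq:sq}
\end{gather}
For \eqref{eq:sq}, apply the logarithmic Sobolev inequality to $e^{\lambda F^2/2}$. It shows that $(\lambda^{-1}-8l^2)\log\E e^{\lambda F^2}$ is nonincreasing in $\lambda$.

Define $k\times k$ random matrices $\Gamma$ and $S$ by $\Gamma_{ij}=dX_i\cdot dX_j$ and $S=I-\Gamma$. By \eqref{eq:lin},
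\[
\sum_\alpha d_\alpha^2X=-X,\qquad S_{ij}=\frac{nT_{A_i,A_j}-\delta_{ij}}{n-1},\qquad \|S\|\le2 .
\]
Integration by parts gives the Stein identity that underlies \cite{CM}: for every $C^1$ vector field $\psi$ on $\R^k$,
\begin{equation}\label{eq:stein}
\E[\dv\psi(X)-X\cdot\psi(X)]=\E\ip S{\nabla\psi(X)} .
\end{equation}

On each component, $\E U=0$ and $\E U_{ab}U_{cd}=\delta_{ac}\delta_{bd}/n$. So $X$ and $S$ have mean zero there. The function $g=|A_i^TUA_j^T|$ satisfies $\E g^2=1/n$ and $|dg|\le C/\sqrt n$, so $\E g^r\le C_rn^{-r/2}$ by \eqref{eq:conc}. Now \eqref{eq:DT} and \eqref{eq:conc} give $\E|S_{ij}|^r\le C_r\E|dS_{ij}|^r\le C_rn^{-r}$. By Minkowski's inequality,
\begin{equation}\label{eq:Smom}
(\E|S|^r)^{1/r}\le C_r\frac kn\quad(1\le r<\infty),\qquad \E\sum_\alpha|d_\alpha S|^2\le C\frac{k^2}{n^2}.
\end{equation}

For constant unit vectors $v,w$, direct differentiation gives the pointwise bounds
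\begin{equation}\label{eq:der}
|d_vX|\le C,\qquad |d_wd_vX|+\|d_vS\|\le\frac C{\sqrt n},\qquad \|d_wd_vS\|\le\frac Cn .
\end{equation}
Also, since $\sum_\alpha K_\alpha K_\alpha^T=(n-1)I$, we have for every $y\in\R^k$
\begin{equation}\label{eq:hess}
\sum_{\alpha,\beta}\big(d_\alpha d_\beta(y\cdot X)\big)^2\le\frac{2n}{(n-1)^2}\sum_\alpha|K_\alpha^TU^TA_y|^2\le C|y|^2 .
\end{equation}

The next lemma moves the derivative off $\psi$ in \eqref{eq:stein}. It is a localized form of Malliavin's integration by parts (see \cite[Section 2.1]{Nualart}).

\begin{lemma}\label{lem:score}
Let $0<\epsilon\le1/8$ and $1\le k\le\epsilon^2n$. There is a Lipschitz function $F\ge0$ on $O(n)$ with $|dF|\le C\epsilon$ and $\E F^2\le Ck^2/n^2$ such that, for every compactly supported $C^1$ vector field $\psi$,
\[
|\E\ip S{\nabla\psi(X)}|\le\E[F\,|\psi(X)|]+C^ke^{-c\epsilon^2n}\sup(|\psi|+|\nabla\psi|).
\]
\end{lemma}

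\begin{proof}
Let $\omega=\|S\|+|X|/\sqrt n$. Apply \eqref{eq:conc} to $y^TSy$ and $y\cdot X$, for $y$ in a $\frac14$-net of the unit sphere of $\R^k$ with at most $9^k$ points. This gives
\begin{equation}\label{eq:bad}
\PP(\omega>\epsilon)\le C^ke^{-c\epsilon^2n}.
\end{equation}
Put $\chi=\min\{1,(2-\omega/\epsilon)_+\}$. By \eqref{eq:der}, $|d\chi|\le C/(\epsilon\sqrt n)\le C$.

On the open set $\{\omega<3\epsilon\}$, which contains the support of $\chi$, define $N=\Gamma^{-1}-I$. There we have $N\Gamma=S$, $\|N\|\le C\epsilon$, $|N|\le C|S|$ and $|d_vN|\le C|d_vS|$. The operator norm bounds in \eqref{eq:der} also hold with $N$ in place of $S$. On this set put
\[
\rho_0=-\sum_\alpha d_\alpha(Nd_\alpha X)=NX-\sum_{j=1}^k(d_{v_j}N)e_j,\qquad v_j=dX_j .
\]
By \eqref{eq:der}, $|v_j|\le C$ and $|d_wv_j|\le C/\sqrt n$ for unit $w$. Therefore
\[
|\rho_0|\le C\epsilon|X|+\frac{Ck}{\sqrt n}\le C\epsilon^2\sqrt n,\qquad |d_w\rho_0|\le\frac{C|X|}{\sqrt n}+C\epsilon+\frac{Ck}n\le C\epsilon .
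\]
Hence $F=\chi|\rho_0|$, extended by zero, satisfies $|dF|\le C\epsilon$.

Let $u_\alpha=\chi Nd_\alpha X\in\R^k$ and $\rho=-\sum_\alpha d_\alpha u_\alpha$. Almost everywhere,
\begin{equation}\label{eq:rho}
|\rho-\chi\rho_0|\le C|d\chi|\,\|S\|\le C\|S\|\,\mathbf 1_{\{\omega>\epsilon\}} .
\end{equation}
Integration by parts and $N\Gamma=S$ give $\E[\rho\cdot\psi(X)]=\E[\chi\ip S{\nabla\psi(X)}]$. Together with \eqref{eq:bad}, \eqref{eq:rho} and $|S|\le2\sqrt k$, this proves the asserted inequality.

It remains to bound $\E F^2$. For a smooth family $g=(g_\alpha)$ of scalar functions, two integrations by parts give
\[
\E\Big(\sum_\alpha d_\alpha g_\alpha\Big)^2=\sum_{\alpha,\beta}\E\big[d_\alpha g_\beta\,d_\beta g_\alpha+g_\beta\,[d_\alpha,d_\beta]g_\alpha\big].
\]
Put $K=\sum_\beta g_\beta K_\beta$. At each point, $\sum_\beta g_\beta[d_\alpha,d_\beta]=d_{w_\alpha}$ for a vector $w_\alpha$ with $|w_\alpha|^2=|[K_\alpha,K]|^2/(2n-2)$. Thus $\sum_\alpha|w_\alpha|^2\le2|K|^2=4|g|^2$, and
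\[
\E\Big(\sum_\alpha d_\alpha g_\alpha\Big)^2\le2\,\E\Big[\sum_\alpha g_\alpha^2+\sum_{\alpha,\beta}(d_\beta g_\alpha)^2\Big].
\]
This extends to Lipschitz families by approximation, and we apply it to each coordinate of $(u_\alpha)$. For any $k\times k$ matrix $M$ we have $\sum_\alpha|Md_\alpha X|^2=\Tr(M\Gamma M^T)\le C|M|^2$. Using this, \eqref{eq:hess} and \eqref{eq:Smom}, we obtain
\[
\E|\rho|^2\le C\,\E\Big[|S|^2+\sum_\beta|d_\beta S|^2\Big]\le C\frac{k^2}{n^2}.
\]
By \eqref{eq:rho} and \eqref{eq:Smom}, $\E F^2\le Ck^2/n^2$ as well.
\end{proof}

\subsection{Moments of the density}
The following argument combines the Gaussian logarithmic Sobolev inequality with a change of measure, as in the R\'enyi divergence estimates of \cite{Chewi}.

\begin{proposition}\label{prop:renyi}
For each integer $q\ge3$ there are $c_q,C_q>0$ such that $\int h_\bA^q\,d\mu\le C_q$ for all $k$-frames $\bA$ with $1\le k\le c_qn$.
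\end{proposition}

\begin{proof}
Take $\epsilon=c/q$ with $c$ small. Then the function $F$ of Lemma \ref{lem:score} satisfies $\log\E e^{q^2F^2}\le C_q$, by \eqref{eq:sq} applied on each component. The vector field $\psi=h^{q-2}\nabla h$ is $C^1$ and compactly supported, and $|\psi|+|\nabla\psi|\le C^{kq}$ by \eqref{eq:hbound}. Choose $c_q$ so small that Theorem \ref{thm:dom} and Lemma \ref{lem:score} apply, and the error term in that lemma is at most $1$ for this $\psi$.

Let $\mathcal I=\int h^{q-2}|\nabla h|^2d\mu$. By Gaussian integration by parts, the left side of \eqref{eq:stein} equals $-\mathcal I$. Writing $h$ for $h(X)$ inside expectations, we get
\[
\mathcal I\le\E[Fh^{q-2}|\nabla h|]+1\le\tfrac12\E[F^2h^{q-1}]+\tfrac12\mathcal I+1 .
\]
So $\mathcal I\le\E[F^2h^{q-1}]+2$.

Put $z=\int h^qd\mu=\E h^{q-1}\ge1$ and $m=z^{-1}\int h^q\log h\,d\mu$. The probability density $h(X)^{q-1}/z$ on $O(n)$ has relative entropy $\mathcal H=(q-1)m-\log z\ge0$. The variational formula for entropy gives
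\[
\frac{q^2}z\E[F^2h^{q-1}]\le\mathcal H+\log\E e^{q^2F^2}\le\mathcal H+C_q .
\]
The Gaussian logarithmic Sobolev inequality, applied to $h^{q/2}$, now yields
\[
\mathcal H+m=\frac{\Ent_\mu(h^q)}z\le\frac{q^2}{2z}\,\mathcal I\le\frac{\mathcal H}2+C_q .
\]
Therefore $m\le C_q$, and $\log z\le(q-1)m\le C_q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
(i) Polynomials are dense in $L^p(\mu)$ and $h$ is bounded, so we may assume that $f$ is a polynomial. Expanding in Hermite polynomials, we find a polynomial $u$ with
\[
\dv\nabla u-x\cdot\nabla u=f-\int f\,d\mu .
\]
Meyer's inequality \cite[Theorem 1.5.1]{Nualart} bounds the $L^p(\mu)$ norm of $|\nabla^2u|$ by $C_p$ times that of the left side, with $C_p$ independent of $k$. Hence $\|\,|\nabla^2u|\,\|_{L^p(\mu)}\le C_p\|f\|_{L^p(\mu)}$.

Let $r=\sqrt p$ and $r'=r/(r-1)$. Take $\psi=\nabla u$ in \eqref{eq:stein} and apply H\"older's inequality twice:
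\begin{align*}
\Big|\E f(X)-\int f\,d\mu\Big|&\le(\E|S|^{r'})^{1/r'}\Big(\int|\nabla^2u|^r\,h\,d\mu\Big)^{1/r}\\
&\le(\E|S|^{r'})^{1/r'}\,\|h\|_{L^{r'}(\mu)}^{1/r}\,\big\|\,|\nabla^2u|\,\big\|_{L^p(\mu)} .
\end{align*}
The first factor is at most $C_pk/n$ by \eqref{eq:Smom}. The second is at most $C_p$ for $k\le c_pn$, by Proposition \ref{prop:renyi} with an integer $q\ge\max(3,r')$.

(ii) Apply (i) with $p=2$ to $f\mathbf 1_{\{|f|\le m\}}$, and apply Theorem \ref{thm:dom} to the remainder. For large $n$,
\[
\sup_\bA\Big|\E f(X_\bA)-\int f\,d\mu\Big|\le\frac{Ckm}n+(C^k+1)\int_{\{|f|>m\}}|f|\,d\mu .
\]
Let $n\to\infty$ and then $m\to\infty$.\qed

\begin{remark}\label{rem:rate}
The order $k/n$ in Theorem \ref{thm:main}(i) is already attained on the sphere. Take $A_i=e_ie_1^T$ and
\[
f(x)=|x|^4-2(k+2)|x|^2+k(k+2).
\]
Then $\int f\,d\mu=0$ and $\int f^2d\mu=8k(k+2)$, so $\|f\|_{L^p(\mu)}\le C_pk$ by hypercontractivity. On the other hand, $\E|X|^2=k$ and $\E|X|^4=k(k+2)n/(n+2)$. Hence
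\[
|\E f(X)|=\frac{2k(k+2)}{n+2}\ge c_p\frac kn\|f\|_{L^p(\mu)} .
\]
\end{remark}

\begin{remark}
The nonstandard formulation in \cite{Alam} carries over. Let $k\in\mathbb N$ and $f\in L^1(\R^k,\mu)$, let $N$ be an infinite hypernatural number, and let $\bA$ be any internal $k$-frame of $N\times N$ matrices. By transfer of \eqref{eq:dom}, the internal integral of $|{}^*f(X_\bA)|$ over the set where it exceeds an infinite number is infinitesimal. So ${}^*f(X_\bA)$ is $S$-integrable on $O(N)$. By Theorem \ref{thm:main}(ii), the Loeb integral of its standard part is $\int f\,d\mu$.
\end{remark}

\end{document}
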